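# A Short Convergence Analysis of an Algorithm for Pseudomonotone Equilibrium Problems and Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Yao and Postolache for pseudomonotone equilibrium problems and generalized variational inequalities in Hilbert spaces. The original proof uses the boundedness of the chosen subgradients. This does not follow from the printed hypotheses, and we show that the theorem can fail without it. We prove convergence under those hypotheses and a weaker boundedness condition, which is also necessary. The condition is automatic when the subgradients are taken in the whole space and the bifunction is jointly weakly continuous there.

2020 *Mathematics Subject Classification.* 47J25; 49J40; 65K15; 90C33.

*Keywords.* Pseudomonotone equilibrium problem, generalized variational inequality, linesearch, strong convergence.

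## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Definition 1.1.** *We call $g\colon C\times C\to\mathbb R$ pseudomonotone if $g(v,u)\le0$ whenever $u,v\in C$ and $g(u,v)\ge0$.*

The equilibrium problem for $g$ asks for an element of
$$PME(C,g)=\{u\in C: g(u,v)\ge0\ \ \forall v\in C\}.$$
Quoc, Muu and Nguyen [9] treated the pseudomonotone case by an extragradient method with a linesearch. Vuong, Strodiot and Nguyen [11, 12] developed strongly convergent versions in Hilbert spaces.

**Definition 1.2.** *Let $\omega,\tau>0$. We call $\phi\colon C\to C$ $\omega$-strongly monotone, and $f\colon C\to H$ $\tau$-inverse strongly $\phi$-monotone, if for all $x,y\in C$ we have, respectively,*
$$\langle\phi(x)-\phi(y),x-y\rangle\ge\omega\|x-y\|^2,\qquad \langle f(x)-f(y),\phi(x)-\phi(y)\rangle\ge\tau\|f(x)-f(y)\|^2.$$

The generalized variational inequality of Noor [8] has the solution set
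$$VI(C,f,\phi)=\{x\in C:\langle f(x),\phi(y)-\phi(x)\rangle\ge0\ \ \forall y\in C\}.$$
Yao and Postolache [15] combined the linesearch with a projection step of viscosity type [7]. Their main result [15, Theorem 3.4] states that the iterates converge strongly to a specified point of
$$\Gamma=\{x\in VI(C,f,\phi):\phi(x)\in PME(C,g)\}.$$

Their proof first bounds the iterates and then shows, one after another, that several residuals vanish. It identifies weak limits through a maximal $\phi$-monotone operator and two cases for the linesearch steps. It concludes through two further cases and the lemmas of Xu [13] and Maingé [4]. The best shortcut known to us is the lemma of Saejung and Yotkaew [10], used as in [3, Theorem 2.3]. It absorbs the last two cases, but leaves the preliminary bound and the identification of weak limits. The two cases for the linesearch also occur in [1, Theorem 1] and [2, Theorem 2].

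The proof below has three simplifying features.

- After the substitution $u=\phi(x)$, a single projection inequality gives both the descent estimate and the variational inequality in the limit.
- The argument showing that the linesearch stops is applied once more, to a pair of weak limits. This replaces the two cases for the step lengths and the subdifferential calculus.
- We prove directly that every sufficiently late step satisfies a contraction inequality with an arbitrarily small error. We need no preliminary bound on the iterates and none of the lemmas of [4, 10, 13].

The statement itself needs one correction. The proof in [15] asserts that the subgradients $\vartheta_n$ used by the algorithm are bounded. Continuity of $g$ on $C\times C$ alone does not ensure this, and Example 3.6 shows that the theorem, read literally, is false. We use a weaker condition (B), which we verify when the subgradients and the weak continuity both refer to $H$, or to a uniform neighbourhood of $C$. Condition (B) is also necessary for the conclusion (Remark 3.5). Our proof therefore covers every instance of [15, Theorem 3.4] in which its conclusion is true.

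Several ingredients are borrowed. Lemma 2.1 is Minty's argument [6], and Lemma 2.2 is an elementary substitute for [11, Proposition 4.3]. Proposition 3.3(i) comes from [9], and the last lines of the proof of part (ii) are the auxiliary problem principle [5]. Inequality (11) is a standard estimate for cocoercive operators; compare [16]. The idea of examining only unfavourable subsequences is that of [4, 10], and our final step is the usual proof of Xu's lemma. Keeping the residuals inside the error term of Xu's recursion is a device we recall from work on split problems, such as [14].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A bifunction $g$ is *jointly weakly continuous* on a set if $g(u_n,v_n)\to g(u,v)$ whenever $u_n\rightharpoonup u$, $v_n\rightharpoonup v$ and all these pairs lie in that set. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The metric projection $proj_C$ is nonexpansive, and for $r\in C$,
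$$r=proj_C[x]\iff\langle x-r,r-v\rangle\ge0\quad\forall v\in C.\tag{1}$$

**Lemma 2.1.** *Let $G\colon C\times C\to\mathbb R$ be pseudomonotone, norm continuous, convex in its second variable and zero on the diagonal. Then*
$$PME(C,G)=\{z\in C:G(v,z)\le0\ \ \forall v\in C\}.$$
*In particular, this set is closed and convex.*

*Proof.* Pseudomonotonicity gives the inclusion $\subset$. Let $z$ belong to the right side, and put $z_\sigma=(1-\sigma)z+\sigma v$ for $v\in C$ and $0<\sigma\le1$. Then
$$0=G(z_\sigma,z_\sigma)\le(1-\sigma)G(z_\sigma,z)+\sigma G(z_\sigma,v)\le\sigma G(z_\sigma,v).$$
Divide by $\sigma$ and let $\sigma\to0$. □

**Lemma 2.2.** *Let $D=\{v\in H:\operatorname{dist}(v,C)<\delta\}$ with $0<\delta\le\infty$, and let $g$ be jointly weakly continuous on $C\times D$. Suppose that $w_n\rightharpoonup w$ and $r_n\rightharpoonup z$ in $C$, and that*
$$g(w_n,v)-g(w_n,r_n)\ge\langle\vartheta_n,v-r_n\rangle\quad\forall v\in D.\tag{2}$$
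*Then $\{\vartheta_n\}$ is bounded.*

*Proof.* Suppose that $\|\vartheta_n\|\to\infty$ along a subsequence. Along it, $v_n=r_n+\vartheta_n/\|\vartheta_n\|^2$ eventually lies in $D$, and $v_n\rightharpoonup z$. Hence $1\le g(w_n,v_n)-g(w_n,r_n)\to0$, which is absurd. □

In finite dimensions the same proof works for every open set $D\supset C$.

## 3. Main results

The following hypotheses, together with $\Gamma\ne\emptyset$, are those of [15]. They are in force throughout this section.

- (C1) $\psi\colon C\to C$ is a contraction with constant $\rho$.
- (C2) $\phi\colon C\to C$ is onto, weakly continuous and $\omega$-strongly monotone.
- (C3) $f\colon C\to H$ is $\tau$-inverse strongly $\phi$-monotone.
- (C4) On $C\times C$, the bifunction $g$ is pseudomonotone, jointly weakly continuous, zero on the diagonal, and convex and subdifferentiable in its second variable.

The parameters satisfy $\alpha,\gamma\in(0,1)$ and:

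- (A1) $\tau_n\in[0,1]$, $\tau_n\to0$ and $\sum_n\tau_n=\infty$.
- (A2) $\zeta_n\in[a_1,b_1]\subset(0,1)$, $\lambda_n\in[a_2,b_2]\subset(0,1]$, $\beta_n\in[a_3,b_3]\subset(0,2)$ and $\mu_n\in[a_4,b_4]\subset(0,2\tau)$.
- (A3) $0<\rho<\omega<2\tau$.

The symbol $\partial_2g$ is not defined in [15]. We give it the widest of its usual meanings: $\vartheta\in\partial_2g(w,r)$ if $g(w,v)-g(w,r)\ge\langle\vartheta,v-r\rangle$ for all $v\in C$.

**Algorithm 3.1** ([15]). Start from any $x_0\in C$, and repeat the following for $n=0,1,\dots$

*Step 1.* Put $r_n=proj_C[\tau_n\psi(x_n)+(1-\tau_n)(\phi(x_n)-\mu_nf(x_n))]$.

*Step 2.* Put
$$t_n=\arg\min_{v\in C}\Big\{g(r_n,v)+\frac{\|v-r_n\|^2}{2\lambda_n}\Big\},\qquad d_n=\frac{\|t_n-r_n\|^2}{2\lambda_n}.$$
When $d_n=0$, take $y_n=r_n$ and skip Steps 3 and 4.

*Step 3.* With $w_{n,m}=(1-\alpha^m)r_n+\alpha^mt_n$, let $m_n$ be the least integer $m\ge1$ for which
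$$g(w_{n,m},r_n)-g(w_{n,m},t_n)\ge\gamma d_n,\tag{3}$$
and put $w_n=w_{n,m_n}$.

*Step 4.* Choose $\vartheta_n\in\partial_2g(w_n,r_n)$. Put $\theta_n=g(w_n,r_n)/\|\vartheta_n\|^2$ and $y_n=proj_C[r_n-\beta_n\theta_n\vartheta_n]$.

*Step 5.* Define $x_{n+1}$ by $\phi(x_{n+1})=(1-\zeta_n)\phi(x_n)+\zeta_ny_n$.

The minimizer $t_n$ exists and is unique. Indeed, the objective is continuous and strictly convex, and it is coercive because $g(r_n,\cdot)$ has a subgradient. We write $s_n=\theta_n\|\vartheta_n\|$ if $d_n>0$, and $s_n=0$ otherwise. Our condition on the subgradients concerns the indices with $d_n>0$:

- (B) $\{\vartheta_n\}$ is bounded along every subsequence on which $w_n\rightharpoonup w$ and $r_n\rightharpoonup z$ with $g(w,z)>0$.

**Remark 3.2.** By (C2), $\phi$ is a bijection of $C$ whose inverse is $1/\omega$-Lipschitz. Put
$$u_n=\phi(x_n),\qquad h=\psi\circ\phi^{-1},\qquad F=f\circ\phi^{-1},\qquad S=\phi(\Gamma).$$
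Then $h$ is a contraction with constant $\kappa=\rho/\omega<1$, and
$$\langle Fu-Fv,u-v\rangle\ge\tau\|Fu-Fv\|^2\quad\forall u,v\in C.\tag{4}$$
Thus $F$ is monotone and Lipschitz, so Lemma 2.1 applies to $G(u,v)=\langle Fu,v-u\rangle$ as well as to $g$. Consequently
$$S=PME(C,G)\cap PME(C,g)$$
is nonempty, closed and convex. Let $p$ be the fixed point of the contraction $proj_S\circ h$, and put $e=h(p)-p$. By (1) applied to $S$,
$$\langle e,z-p\rangle\le0\quad\forall z\in S,\tag{5}$$
and $q^*=\phi^{-1}(p)$ is the unique point of $\Gamma$ satisfying
$$\langle\psi(q^*)-\phi(q^*),\phi(y)-\phi(q^*)\rangle\le0\quad\forall y\in\Gamma.\tag{6}$$

**Proposition 3.3.** (i) *Steps 3 and 4 are well defined, and*
$$\|y_n-p\|^2\le\|r_n-p\|^2-\beta_n(2-\beta_n)s_n^2.\tag{7}$$
(ii) *Assume* (B). *If $r_n\rightharpoonup z$ and $s_n\to0$ along a subsequence, then $z\in PME(C,g)$.*

*Proof.* Compare $t_n$ with $r_n+\sigma(v-r_n)$ in Step 2. By convexity,
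$$g(r_n,t_n)+d_n\le\sigma g(r_n,v)+\frac{\sigma^2}{2a_2}\|v-r_n\|^2\qquad(v\in C,\ 0\le\sigma\le1).\tag{8}$$
In particular, $g(r_n,t_n)\le-d_n$.

(i) We may assume $d_n>0$. As $m\to\infty$, the left side of (3) tends to $-g(r_n,t_n)\ge d_n>\gamma d_n$, so $m_n$ exists. Convexity gives $0\le(1-\alpha^{m_n})g(w_n,r_n)+\alpha^{m_n}g(w_n,t_n)$. Together with (3), this yields
$$g(w_n,r_n)\ge\gamma\alpha^{m_n}d_n>0.\tag{9}$$
Since $g(w_n,p)\le0$, the subgradient inequality gives $\langle\vartheta_n,r_n-p\rangle\ge g(w_n,r_n)$. Hence $\vartheta_n\ne0$ and $\theta_n\langle\vartheta_n,r_n-p\rangle\ge s_n^2$. Expanding the right side of $\|y_n-p\|^2\le\|r_n-p-\beta_n\theta_n\vartheta_n\|^2$ gives (7).

(ii) We work along the given subsequence and refine it without changing notation. First, $\{t_n\}$ is bounded. Otherwise we may assume $\|t_n-r_n\|\to\infty$. Then $v_n=r_n+(t_n-r_n)/\|t_n-r_n\|^2$ eventually lies in $C$, and $v_n\rightharpoonup z$, so $g(r_n,v_n)\to0$. This is impossible, because convexity gives
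$$g(r_n,v_n)\le\frac{g(r_n,t_n)}{\|t_n-r_n\|^2}\le-\frac1{2\lambda_n}\le-\frac12.$$

We may therefore assume $t_n\rightharpoonup t$ and $d_n\to d$, so that $g(z,t)\le-d$. Suppose that $d>0$. Exactly as in (i), there is a fixed $m\ge1$ for which $z_m=(1-\alpha^m)z+\alpha^mt$ satisfies
$$g(z_m,z)-g(z_m,t)>\gamma d.\tag{10}$$
The two sides of (10) are the limits, as $n\to\infty$, of the two sides of (3). Thus $m_n\le m$ for large $n$. Refine the subsequence so that $w_n\rightharpoonup w$. Then (9) gives $g(w,z)\ge\gamma\alpha^md>0$. But now (B) gives $g(w_n,r_n)=s_n\|\vartheta_n\|\to0$, a contradiction.

Hence $d=0$, so $t_n-r_n\to0$ and $t=z$. Letting $n\to\infty$ in (8), we get $0\le\sigma g(z,v)+M_v\sigma^2$, where $M_v$ does not depend on $\sigma$. Dividing by $\sigma$ and letting $\sigma\to0$ gives $g(z,v)\ge0$. □

**Theorem 3.4.** *Assume* (C1)–(C4), (A1)–(A3) *and $\Gamma\ne\emptyset$. If* (B) *holds, then $x_n\to q^*$ and $\phi(x_n)\to\phi(q^*)$ in norm, where $q^*\in\Gamma$ solves* (6). *Condition* (B) *holds in each of the following cases:*

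(a) *$g$ is jointly weakly continuous on $C\times H$, and the $\vartheta_n$ are subgradients on $H$ in the sense of* (2). *Here $H$ may be replaced by any set $D$ as in Lemma 2.2.*

(b) *The sequence $\{\vartheta_n\}$ is bounded.*

*Proof.* Case (a) is Lemma 2.2 and case (b) is immediate, so assume (B).

*The descent estimate.* Let $v\in C$. Writing $r_n-v=(u_n-v)+(r_n-u_n)$ and using (4), we get
$$\langle Fu_n-Fv,r_n-v\rangle\ge\tau\|Fu_n-Fv\|^2-\|Fu_n-Fv\|\,\|r_n-u_n\|\ge-\frac{\|r_n-u_n\|^2}{4\tau}.\tag{11}$$
Since $r_n=proj_C[\tau_nh(u_n)+(1-\tau_n)(u_n-\mu_nFu_n)]$, (1) and (11) yield
$$\begin{aligned}(1-\tau_n)\mu_n\langle Fv,r_n-v\rangle\le{}&\tau_n\langle h(u_n)-r_n,r_n-v\rangle\\&+(1-\tau_n)\Big[\langle u_n-r_n,r_n-v\rangle+\frac{\mu_n}{4\tau}\|r_n-u_n\|^2\Big].\end{aligned}\tag{12}$$
For $v=p$ the left side is nonnegative. On the right, write $h(u_n)-r_n=(h(u_n)-h(p))+e-(r_n-p)$ and use
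$$\begin{aligned}2\langle h(u_n)-r_n,r_n-p\rangle&\le\kappa^2\|u_n-p\|^2-\|r_n-p\|^2+2\langle e,r_n-p\rangle,\\ 2\langle u_n-r_n,r_n-p\rangle&=\|u_n-p\|^2-\|r_n-p\|^2-\|r_n-u_n\|^2.\end{aligned}$$
Put $\nu=(1-\kappa^2)/2$ and $c=\min\{\frac12-\frac{b_4}{4\tau},\,a_3(2-b_3)\}>0$. Once $\tau_n\le1/2$, we obtain, together with (7),
$$\begin{aligned}\|y_n-p\|^2+cs_n^2&\le\|r_n-p\|^2\\&\le(1-2\nu\tau_n)\|u_n-p\|^2+2\tau_n\langle e,r_n-p\rangle-c\|r_n-u_n\|^2.\end{aligned}\tag{13}$$

*The contraction inequality.* Fix $\varepsilon>0$. We claim that, for all large $n$,
$$\|y_n-p\|^2\le(1-\nu\tau_n)\|u_n-p\|^2+\nu\tau_n\varepsilon.\tag{14}$$
Otherwise, by (13), there is a subsequence along which $\nu\tau_n\le c$ and
$$\nu\tau_n\big(\|u_n-p\|^2+\varepsilon\big)+c\big(\|r_n-u_n\|^2+s_n^2\big)<2\tau_n\langle e,r_n-p\rangle.\tag{15}$$
We work along this subsequence, on which necessarily $\tau_n>0$. The left side of (15) is at least
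$$\nu\tau_n\big(\|u_n-p\|^2+\|r_n-u_n\|^2\big)\ge\tfrac12\nu\tau_n\|r_n-p\|^2,$$
so $\|r_n-p\|\le4\|e\|/\nu$. The right side of (15) therefore tends to $0$, and so do $\|r_n-u_n\|$ and $s_n$.

We may assume $r_n\rightharpoonup z$. Proposition 3.3(ii) gives $z\in PME(C,g)$. Since $r_n$, $u_n$ and $h(u_n)$ are bounded, the right side of (12) tends to $0$. As $\mu_n\ge a_4$, it follows that $\langle Fv,z-v\rangle\le0$ for all $v\in C$. Hence $z\in S$ by Lemma 2.1. But (15) also gives $\nu\varepsilon<2\langle e,r_n-p\rangle$, so $\nu\varepsilon\le2\langle e,z-p\rangle$. This contradicts (5) and proves (14).

*Conclusion.* By Step 5, (14) and the convexity of $\|\cdot\|^2$, for all large $n$,
$$\|u_{n+1}-p\|^2-\varepsilon\le(1-\nu\zeta_n\tau_n)\big(\|u_n-p\|^2-\varepsilon\big).$$
The factors $1-\nu\zeta_n\tau_n$ are positive, and their product tends to $0$ because $\sum_n\zeta_n\tau_n=\infty$. Thus $\limsup_n\|u_n-p\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $u_n\to p$, and $\|x_n-q^*\|\le\|u_n-p\|/\omega\to0$. □

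The next two items are not needed for the proof. They show that (B) loses no generality and cannot be omitted.

**Remark 3.5.** *If $x_n\to q^*$, then* (B) *holds.* Indeed, (C2) gives $u_n\rightharpoonup p$. In the proof above, (B) served only to show that $z\in PME(C,g)$. This is now automatic, since $r_n-u_n\to0$ along the subsequence forces $z=p$. The same proof therefore gives $u_n\to p$, and then (13) gives $r_n\to p$. As $g(w,p)\le0$ for every $w\in C$, condition (B) holds vacuously.

This remark is our only use of the weak continuity of $\phi$. The inequality $\omega<2\tau$ is never used.

**Example 3.6.** Let $H=\mathbb R^2$ and $C=[0,2]\times\{0\}$, and identify $(a,0)$ with $a$. Put $K(a)=(a-1)^{-1/2}$ for $a>1$ and $K(a)=0$ otherwise. Define
$$g\big((a,b),(a',b')\big)=a'-a+K(a)b'-K(a')b.$$
This bifunction is antisymmetric, hence pseudomonotone on all of $H$, and it equals $a'-a$ on $C\times C$. For $a\in C$, the function $g(a,\cdot)$ is affine on $H$ with gradient $(1,K(a))$. So (C4) holds, and we use this gradient in Step 4.

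Take $\phi=I$, $f=0$, $\psi\equiv2$ and $x_0=2$, with
$$\omega=\tau=\lambda_n=\mu_n=\beta_n=1,\qquad \rho=\alpha=\gamma=\zeta_n=\tfrac12,\qquad\tau_n=\tfrac1{n+1}.$$
All the hypotheses printed in [15] hold, and $\Gamma=\{0\}$.

Suppose that $x_n>3/2$. Then $r_n\ge x_n$, $t_n=r_n-1$, $m_n=1$ and $w_n=r_n-\frac12>1$. Hence
$$\theta_n=\frac1{2(1+K(w_n)^2)}<w_n-1=r_n-\tfrac32 .$$
It follows that $y_n=r_n-\theta_n>3/2$, and so $x_{n+1}>3/2$. By induction every iterate exceeds $3/2$, and $\{x_n\}$ does not converge to $0$.
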